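# A Short Proof of Local Prescribed Performance in Distance-Based Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia gave a decentralized control law that keeps the distance errors of single-integrator agents within shrinking bounds despite bounded disturbances, so that neighbors stay connected and do not collide. Their theorem requires a minimally and infinitesimally rigid target, neighbors that start connected and collision-free, and initial bounds narrow enough to preserve infinitesimal rigidity. This paper gives a short proof under the same hypotheses. The shrinking of the bounds is rewritten as a bounded disturbance in the input channel. One line then shows that the barrier function grows at most linearly in time, so it cannot blow up. No input-to-state stability theory is needed. A separate argument, based on curve selection, removes the rigidity hypotheses when the initial bounds are sufficiently narrow.

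## 1 Introduction

In distance-based formation control, agents regulate the lengths of the edges of a sensing graph, each working in its own coordinate frame [2]. Gradient laws stabilize infinitesimally rigid formations locally [3], but they do not enforce a specified transient. Funnel control [4] and prescribed performance control (PPC) [5] address this need with gains that become infinite on time-varying error bounds.

Mehdifar et al. [1] applied PPC to rigid formations with disturbances. Their main result, [1, Theorem 1], is proved in three phases. The central phase establishes input-to-state stability (ISS) of a transformed error, with the disturbance and the shrinking rate of the bounds as separate inputs. Schaa et al. [6] recently treated agents of order at least two with different control laws. Namerikawa et al. [7] identified PPC laws as gradient feedbacks of reciprocal barrier functions, and Lanza et al. [8] related funnel control to zeroing barrier functions.

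In this paper we keep the controller and the function $V$ of [1] and change the argument. A right inverse of the rigidity matrix turns the shrinking of the bounds into a bounded velocity, which is absorbed into the disturbance. This gives

$$\dot V\le \|u\|(M-\|u\|)\le M^2/4$$

for a constant $M$, and the theorem follows because $V$ cannot become infinite in finite time.

The general principles used here are known. The gradient reading of PPC is in [7], and gradient feedback as damping against input disturbances goes back at least to [9]. That a barrier may grow, provided it stays finite, underlies [10]. We pose the closed loop on an open set of times and positions, as in [6].

The contributions are the following:

- A short proof of [1, Theorem 1] under its original hypotheses, including the boundedness of the control input obtained in the original proof. The only result quoted is the existence and continuation theorem for ordinary differential equations.
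- An extension to arbitrary graphs and targets, for sufficiently narrow initial bounds. We have not found this extension in the literature. The first proof does not depend on it.

Sections 2 and 3 set up the problem. Section 4 recalls the controller and proves the main theorem. Section 5 contains the extension, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of absolute values. The operators $\mathrm{col}$ and $\mathrm{diag}$ form stacked vectors and diagonal matrices, with one fixed ordering of the edges. Relations involving time derivatives hold almost everywhere. Result numbers from [1] refer to its extended version.

## 2 Preliminaries

### 2.1 Graphs and Rigidity

Let $\mathcal G$ be an undirected graph with $n$ vertices and edge set $\mathcal E$, where $|\mathcal E|=l\ge1$. A *framework* assigns positions $q=\mathrm{col}(q_i)\in\mathbb R^{mn}$ to the vertices, with $m\in\{2,3\}$. Write $\tilde q_{ij}=q_i-q_j$.

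The *rigidity matrix* $R(q)\in\mathbb R^{l\times mn}$ is half the Jacobian of $\mathrm{col}(\|\tilde q_{ij}\|^2)$. Its row $(i,j)$ has $\tilde q_{ij}^T$ in block $i$, $-\tilde q_{ij}^T$ in block $j$, and zeros elsewhere.

A framework is *infinitesimally rigid* if $\operatorname{rank}R=mn-m(m+1)/2$. It is *minimally and infinitesimally rigid* if this number also equals $l$. In that case $R$ has full row rank, and so it has the right inverse

$$R^\dagger=R^T(RR^T)^{-1}.$$

### 2.2 Continuation of Solutions

We use the following standard fact [11, §10, Theorem XX]. Let $\mathcal D$ be relatively open in $[0,\infty)\times\mathbb R^N$, let $f:\mathcal D\to\mathbb R^N$ be continuously differentiable, and let $\delta$ be bounded and piecewise continuous. For $(0,x(0))\in\mathcal D$, the equation $\dot x=f(t,x)+\delta(t)$ has a unique maximal solution with graph in $\mathcal D$, defined on an interval $[0,\tau)$. If $\tau<\infty$, its graph is not contained in any compact subset of $\mathcal D$.

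## 3 Problem Statement

The agents obey

$$\dot q=u+\delta(t), \tag{1}$$

where $u=\mathrm{col}(u_i)$ is the input and the unknown disturbance $\delta$ is bounded and piecewise continuous. A target framework $q^*$ defines the desired lengths $d_{ij}=\|q_i^*-q_j^*\|$. For $(i,j)\in\mathcal E$, put

$$e_{ij}=\|\tilde q_{ij}\|-d_{ij},\qquad \eta_{ij}=\|\tilde q_{ij}\|^2-d_{ij}^2,$$

and let $e=\mathrm{col}(e_{ij})$ and $\eta=\mathrm{col}(\eta_{ij})$. Then $\dot\eta=2R\dot q$.

***Collision Avoidance and Connectivity Maintenance:*** Each edge has a collision distance $r_{sij}$ and a sensing range $r_{cij}$, with $0<r_{sij}<d_{ij}<r_{cij}$. The two requirements are

$$r_{sij}<\|\tilde q_{ij}(t)\|<r_{cij},\qquad (i,j)\in\mathcal E. \tag{2}$$

***Control Objective:*** Starting from positions that satisfy (2), the agents must maintain (2) and the performance bounds (6) below for all $t\ge0$. The condition on the starting positions is implicit in [1], and it is necessary because (2) is required at $t=0$.

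## 4 Controller Design and Stability Analysis

Call $\bar\vartheta>0$ a *rigidity margin* if every framework with $\|e\|_1\le\bar\vartheta$ is infinitesimally rigid. The constant $\bar\vartheta$ of [1, Lemma 6] is chosen to have this property. Part (a) of the next lemma shows that margins exist under the standing assumption of [1, Section 2.1].

**Lemma 1.** *Let the target be minimally and infinitesimally rigid.*

*(a) If every framework with the desired edge lengths is infinitesimally rigid, then a rigidity margin exists.*

*(b) For every rigidity margin $\bar\vartheta$, the matrix $R^\dagger$ is bounded on $\{q:\|e\|_1\le\bar\vartheta\}$.*

**Proof.** Translating a connected component of $\mathcal G$ changes neither $e$ nor $R$. It is therefore enough to consider the sets

$$\mathcal C_\theta=\{q:\ \|e\|_1\le\theta,\ \text{each component has centroid }0\}.$$

They are compact, since bounded edge lengths bound the diameter of each component.

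For (a), the function $\|e\|_1$ has no zero on the compact set $\{q\in\mathcal C_1:\det RR^T=0\}$. Hence it exceeds some $\bar\vartheta\in(0,1)$ throughout that set, and this $\bar\vartheta$ is a margin. For (b), $R^\dagger$ is continuous on $\mathcal C_{\bar\vartheta}$. ∎

Sections 4.1–4.3 recall the design of [1].

### 4.1 Selection of the Initial Bounds

Fix $\mu>0$, $0<\underline\mu_{ij}\le d_{ij}-r_{sij}$ and $0<\overline\mu_{ij}\le r_{cij}-d_{ij}$. Algorithm 1 of [1] returns the initial bounds

$$\underline e^0_{ij}=\min\{|e_{ij}(0)|+\mu,\ \underline c_{ij}\},\qquad \overline e^0_{ij}=\min\{|e_{ij}(0)|+\mu,\ \overline c_{ij}\}. \tag{3}$$

Here $(\underline c_{ij},\overline c_{ij})$ equals $(\underline\mu_{ij},\,r_{cij}-d_{ij})$ if $e_{ij}(0)\ge0$, and $(d_{ij}-r_{sij},\,\overline\mu_{ij})$ otherwise. In both cases, (2) at $t=0$ gives

$$0<\underline e^0_{ij}\le d_{ij}-r_{sij},\qquad 0<\overline e^0_{ij}\le r_{cij}-d_{ij},\qquad -\underline e^0_{ij}<e_{ij}(0)<\overline e^0_{ij}. \tag{4}$$

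The hypothesis written $e(0)\in\Omega_I$ in [1] is

$$\sum_{(i,j)\in\mathcal E}\max\{\underline e^0_{ij},\overline e^0_{ij}\}\le\bar\vartheta. \tag{5}$$

### 4.2 Prescribed Performance Bounds

For $a_{ij}>0$ and $\rho_{ij0}>\rho_{ij\infty}>0$, let

$$\rho_{ij}(t)=(\rho_{ij0}-\rho_{ij\infty})\exp(-a_{ij}t)+\rho_{ij\infty}.$$

Define positive constants $\underline b_{ij}$ and $\overline b_{ij}$ by

$$\underline b_{ij}\rho_{ij0}=d_{ij}^2-(d_{ij}-\underline e^0_{ij})^2,\qquad \overline b_{ij}\rho_{ij0}=(d_{ij}+\overline e^0_{ij})^2-d_{ij}^2.$$

Prescribed performance means

$$-\underline b_{ij}\rho_{ij}(t)<\eta_{ij}<\overline b_{ij}\rho_{ij}(t),\qquad (i,j)\in\mathcal E. \tag{6}$$

Let $\mathcal D$ be the relatively open set of pairs $(t,q)$ with $t\ge0$ that satisfy (6). By (4), it contains $(0,q(0))$. Since $\rho_{ij}(t)\le\rho_{ij0}$, conditions (4) and (5) give, everywhere on $\mathcal D$,

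$$r_{sij}\le d_{ij}-\underline e^0_{ij}<\|\tilde q_{ij}\|<d_{ij}+\overline e^0_{ij}\le r_{cij},\qquad \|e\|_1\le\bar\vartheta. \tag{7}$$

The control objective is thus to remain in $\mathcal D$.

### 4.3 Transformed Error System

On $\mathcal D$, define

$$\hat\eta_{ij}=\frac{\eta_{ij}}{\rho_{ij}},\qquad \sigma_{ij}=\frac12\ln\frac{1+\hat\eta_{ij}/\underline b_{ij}}{1-\hat\eta_{ij}/\overline b_{ij}},\qquad \xi_{ij}=\frac1{\rho_{ij}}\left(\frac1{\underline b_{ij}+\hat\eta_{ij}}+\frac1{\overline b_{ij}-\hat\eta_{ij}}\right).$$

The map $\hat\eta_{ij}\mapsto\sigma_{ij}$ is an increasing diffeomorphism from $(-\underline b_{ij},\overline b_{ij})$ onto $\mathbb R$ that fixes $0$. Put $\hat\eta=\mathrm{col}(\hat\eta_{ij})$, $\sigma=\mathrm{col}(\sigma_{ij})$, $\xi=\mathrm{diag}(\xi_{ij})$ and $\rho=\mathrm{diag}(\rho_{ij})$. The chain rule gives

$$\dot\sigma=\xi\left(R\dot q-\tfrac12\dot\rho\,\hat\eta\right). \tag{8}$$

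### 4.4 Main Result

**Theorem 1** ([1, Theorem 1]). *Let the target be minimally and infinitesimally rigid. Suppose that (2) holds at $t=0$ and that the bounds (3) satisfy (5) for some rigidity margin $\bar\vartheta$. Apply to (1) the control law*

$$u=-R^T\xi K\sigma,\qquad K=\mathrm{diag}(k_{ij}),\quad k_{ij}>0. \tag{9}$$

*Then, for every bounded piecewise continuous $\delta$, the closed loop has a unique solution on $[0,\infty)$. This solution satisfies the performance bounds (6) and the collision and connectivity constraints (2) at all times. Moreover, $\sigma$ and $u$ are bounded.*

**Proof.** The feedback (9) is smooth on $\mathcal D$, so there is a unique maximal solution in $\mathcal D$, defined on some $[0,\tau)$. By (7), both (6) and (2) follow once we show that $\tau=\infty$.

Define the velocity

$$v=\tfrac12R^\dagger\dot\rho\,\hat\eta .$$

The factors $\dot\rho$ and $\hat\eta$ are bounded on $\mathcal D$, and so is $R^\dagger$, by (7) and Lemma 1(b). Hence $\|\delta-v\|\le M$ for a constant $M$. Since $Rv=\frac12\dot\rho\hat\eta$, equation (8) becomes

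$$\dot\sigma=\xi R\,(u+\delta-v).$$

Let $V=\frac12\sigma^TK\sigma$. Because $\sigma^TK\xi R=-u^T$, we obtain

$$\dot V=-u^T(u+\delta-v)\le\|u\|\,(M-\|u\|)\le M^2/4. \tag{10}$$

Suppose that $\tau<\infty$. Then $V\le V(0)+M^2\tau/4$. A bound on $V$ confines each $\hat\eta_{ij}$ to a compact subinterval of $(-\underline b_{ij},\overline b_{ij})$. It therefore bounds $\xi$, and also $u$, since $R$ is bounded by (7). Thus $\dot q$ and $q$ are bounded on $[0,\tau)$, and the graph of the solution lies in a compact subset of $\mathcal D$. This contradicts Section 2.2, so $\tau=\infty$.

For the last assertion, (10) shows that $V$ can increase only where $\|u\|\le M$. At such points

$$\sigma=-K^{-1}\xi^{-1}(R^\dagger)^Tu$$

is uniformly bounded, because $0<\xi_{ij}^{-1}\le\rho_{ij0}(\underline b_{ij}+\overline b_{ij})$. Let $V_1$ bound $V$ at these points. Then $V(t)\le\max\{V(0),V_1\}$ for all $t$, which bounds $\sigma$ and, as above, $u$. ∎

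**Remark 1.** Agents moving with velocity $v$ would keep $\hat\eta$ constant, so their errors would shrink exactly with the bounds. Relative to this motion the bounds stand still, and $u=-\nabla_qV$ competes with the single bounded velocity $\delta-v$. The vector $v$ appears only in the analysis, and no agent computes it.

**Remark 2.** The proof in [1] needs a bound on $\sigma$ that is independent of $\tau$ before it concludes that $\tau=\infty$. It obtains that bound from two applications of Young's inequality with an auxiliary parameter, several eigenvalue estimates, a lemma for merging $\mathcal K_\infty$ functions, and the ISS Lyapunov theorem. Inequality (10) replaces this chain, and the uniform bound is no longer needed for (2) and (6). Lemma 1(b) also supplies the uniform positivity of $RR^T$, which [1] uses but justifies only pointwise.

**Remark 3.** The application to centroid maneuvering in [1, Section 5] follows as it does there. Let $\delta=0$, and add $nv_d(t)$ to the input of one agent, with $v_d$ bounded and piecewise continuous. Theorem 1 treats this term as a disturbance and gives (2) and (6). The blocks $u_i$ of (9) sum to zero, so the centroid has velocity $v_d$.

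## 5 Extension to Arbitrary Graphs

Without the standing assumption in Lemma 1(a), a minimally and infinitesimally rigid target may have no rigidity margin. For example, take the edges $12,13,23,14,24,35,45$ and the planar target

$$q^*=\big((0,0),\,(1,0),\,(0,2),\,(0,8),\,(4,5)\big).$$

Each of the vertices $3,4,5$ is joined to earlier vertices by two nonparallel edges, so $\operatorname{rank}R=7$. Moving $q_4$ to $(0,-8)$ and $q_5$ to $(0,-3)$ preserves all edge lengths. In the new framework, $\ker R$ contains the horizontal motion of vertex $5$ alone as well as the three rigid motions. Its rank is therefore at most $6$.

We now cover such targets, together with flexible and redundantly rigid ones. Real-analytic methods have been used before to relax infinitesimal rigidity for the unconstrained gradient law [12]. The tool here is the curve selection lemma [13, Proposition 8.1.13], applied in the manner of Milnor [14, §3]:

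*If $S\subset\mathbb R^N$ is semialgebraic and $x$ lies in its closure, then there is a real-analytic curve $\gamma:(-1,1)\to\mathbb R^N$ with $\gamma(0)=x$ and $\gamma(s)\in S$ for $0<s<1$.*

Call a unit vector $\omega\in\mathbb R^l$ a *blocking stress* at $q$ if $R(q)^T\omega=0$ and $\omega_{ij}\eta_{ij}(q)>0$ whenever $\omega_{ij}\ne0$.

**Lemma 2.** *For every graph and target, there is $\bar\vartheta>0$ such that no framework with $\|e\|_1\le\bar\vartheta$ has a blocking stress.*

**Proof.** The set $S$ of pairs $(q,\omega)$ in which $\omega$ is a blocking stress at $q$ is semialgebraic. Suppose the lemma fails. After translating components, compactness of $\mathcal C_1$ and of the unit sphere gives a point in the closure of $S$ at which $\eta=0$. Choose an analytic curve $(q(s),\omega(s))$ that starts at this point and lies in $S$ for $0<s<1$.

Each function $\eta_{ij}(q(s))$ is analytic and vanishes at $0$. It is either identically zero or has a leading term $cs^k$ with $k\ge1$. In both cases it has the same sign as its derivative for all small $s>0$. For such $s$, the definition of a blocking stress gives

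$$0<\omega(s)^T\frac{d}{ds}\eta(q(s))=2\,\omega(s)^TR(q(s))\,q'(s)=0,$$

a contradiction. ∎

**Theorem 2.** *Let the graph and the target be arbitrary, and take $\bar\vartheta$ from Lemma 2. Suppose that (2) holds at $t=0$ and that the bounds (3) satisfy (5). Then all conclusions of Theorem 1 hold for the control law (9).*

**Proof.** Put $w=\xi K\sigma$, so that $u=-R^Tw$. We claim that, for some constant $C$,

$$\|w\|\le C(1+\|u\|)\quad\text{on }\mathcal D. \tag{11}$$

Otherwise there is a sequence in $\mathcal D$ along which $\|w\|\to\infty$ and $\|u\|/\|w\|\to0$. After translating components and passing to a subsequence, we have $q\to q^\circ\in\mathcal C_{\bar\vartheta}$ and $w/\|w\|\to\omega$. Then $\|\omega\|=1$ and $R(q^\circ)^T\omega=0$.

If $\omega_{ij}>0$, then $w_{ij}=k_{ij}\xi_{ij}\sigma_{ij}\to+\infty$. Since $\rho_{ij}\ge\rho_{ij\infty}$, this forces $\hat\eta_{ij}\to\overline b_{ij}$, and so $\eta_{ij}(q^\circ)\ge\overline b_{ij}\rho_{ij\infty}>0$. In the same way, $\omega_{ij}<0$ implies $\eta_{ij}(q^\circ)<0$. Hence $\omega$ is a blocking stress at $q^\circ$, contrary to Lemma 2. This proves (11).

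Along the maximal solution, (8) and (11) give a constant $C'$ such that

$$\dot V=-u^T(u+\delta)-\tfrac12w^T\dot\rho\,\hat\eta\le-\|u\|^2+C'(1+\|u\|).$$

Thus $V$ can increase only where $\|u\|\le C'+1$. At such points $w$ is uniformly bounded by (11), and so is $\sigma=K^{-1}\xi^{-1}w$. Consequently $V$ is bounded on $[0,\tau)$. As in the proof of Theorem 1, this bounds $u$ and forces $\tau=\infty$. The solution remains in $\mathcal D$, which gives (6) and (2). ∎

**Remark 4.** The constant in Lemma 2 depends only on the graph, the dimension and the desired lengths, but the proof gives no numerical value for it. Both theorems control edge lengths only. For a flexible graph, these lengths do not determine the shape.

## 6 Conclusion

Within a rigidity margin, the shrinking of the performance bounds acts on a minimally rigid formation as a bounded input disturbance. This reduces the main theorem of [1] to inequality (10) and the continuation of solutions. For sufficiently narrow initial bounds, the same controller needs no rigidity hypothesis, because blocking stresses cannot occur near the desired lengths. Finding explicit values of $\bar\vartheta$ for nonrigid targets is left for future work.
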